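# The Price of Eliminating Robustness from Linear Dynamic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust LTL reduces to LTL with a linear blow-up when subformulas are shared. Neider, Weinert, and Zimmermann lifted the robust semantics to Linear Dynamic Logic (LDL) and Prompt-LDL. They gave a triply-exponential translation of robust LDL into LDL and asked for lower bounds. They also asked whether the guard of a robust box can always be split into guards of polynomial size.

We answer both questions. One robust box with a test-free guard of length $O(n)$ can require LDL formulas of size $\Omega(n^2)$, even with shared subformulas, and of exponential size if the modal depth is bounded. In particular, polynomial splitting is impossible. A new translation matches the quadratic bound for guards of bounded star height, and up to a factor $\log^3 n$ in general. Finally, one prompt test in the guard can force an exponential blow-up at every modal depth, provided prompt operators have to occur positively in the resulting Prompt-LDL formula.

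## 1 Introduction

Most tools for the verification and synthesis of reactive systems are built for two-valued logics such as Linear Temporal Logic (LTL). The easiest way to support a new logic is therefore to translate it into one of these. Robust LTL [18], whose five truth values measure how badly a specification is violated, is a good example. The four thresholds of "robustly always $p$" are expressed by $\Box p$, $\Diamond\Box p$, $\Box\Diamond p$, and $\Diamond p$, and this extends to a translation with linearly many subformulas [1, 15].

Neider, Weinert, and Zimmermann [15] combined robustness with the timing bounds of Prompt-LTL [11] and with the regular guards of LDL [19]. They showed that any two of the three features can be had at the asymptotic cost of LTL. For robust Prompt-LTL, they gave a linear reduction to Prompt-LTL. For robust LDL (rLDL), they constructed automata directly, as their translation into LDL is triply exponential. Whether this translation has any non-trivial lower bound was left open.

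They also located the difficulty. The analogue of $\Diamond\Box p$ for a guard $r$ would be $\langle r_0\rangle[r_1]p$, where $r_0$ and $r_1$ arise from *splitting* $r$. They asked whether guards of polynomial size suffice. This question is what blocks the reduction-based approach to robust Prompt-LDL, the logic with all three features.

The underlying task is to express that an automaton has an infinite run, using modalities that speak about finite runs. On words, this is possible by a result of Vardi and Wolper [20], while on trees it is not [2, 8]. We are not aware of earlier size lower bounds for this task on words. The non-elementary succinctness of RoCTL\* [13] concerns a different notion of robustness. The recent exponential bound for complementing two-way automata [16] concerns finite words, where the existence of a run is expressed by a single diamond.

### Our Contributions

We determine how far the reduction-based approach can be taken.

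| Translation | Known from [15] | This work |
|---|---|---|
| rLDL to LDL | triply exponential | $\Omega(n^2)$ and $O(n^2\log^3 n)$ |
| the same, star height at most a fixed $h\ge1$ | triply exponential | $\Theta(n^2)$ |
| rLDL to LDL of bounded modal depth | no lower bound | $2^{\Omega(n)}$ |
| robust Prompt-LDL to positive Prompt-LDL | no lower bound | $2^{\Omega(n)}$ |

In Section 3, we prove the lower bounds for rLDL. They hold for one box whose guard is test-free and has infinitely many matches on every trace. Thus, splitting fails even without the two complications singled out in [15]. In Section 4, we give the nearly matching translation.

In Section 5, we turn to all three features. We exhibit one robust box with a prompt test that is monotone in the time bound. Every equivalent Prompt-LDL formula whose prompt operators occur positively has an exponentially long guard, however many subformulas it uses. This remains true if the translation may change the time bound.

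Several ingredients come from earlier work. Our hard properties are infinite-word versions of the liveness problem of Sakoda and Sipser [17]. Subgroups of small index are used as in lower bounds for symmetric circuits [3]. The upper bound narrows a run graph in rounds, in the spirit of Kupferman and Vardi [12]. Section 5 uses the alternating-color technique [6, 11] and plays paths against cuts, as is customary in monotone complexity [7, 9]. Gaps between monotonicity and positivity have been studied in terms of expressiveness [5, 10], whereas ours is a gap in size.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. A trace is an infinite sequence of sets of atomic propositions. Permutations and relations are composed from left to right.

### 2.1 Linear Dynamic Logic

Formulas and guards of LDL are given by
$$\psi::=p\mid\neg\psi\mid\psi\wedge\psi\mid\psi\vee\psi\mid\langle r\rangle\psi,\qquad r::=\phi\mid\psi?\mid r+r\mid r;r\mid r^*,$$
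where $\phi$ is propositional, and $[r]\psi$ abbreviates $\neg\langle r\rangle\neg\psi$. An atom $\phi$ consumes a letter satisfying it. A test $\psi?$ consumes nothing and requires $\psi$ at the current position. A *match* of $r$ is a position that $r$ can reach, and $\langle r\rangle\psi$ holds if some match satisfies $\psi$. Powers $r^j$ are written out in full.

The length $|r|$ is the number of nodes in the syntax tree of $r$, where a test is one node. As in [15], the *size* $|\psi|$ counts distinct subformulas and the lengths of guards, so each distinct modal subformula pays for its own guard. The *modal depth* includes modalities inside tests. The *star height* of a guard is its nesting depth of stars, with tests regarded as atoms.

The automaton $\mathfrak A_r$ is obtained from an edge $q_I\xrightarrow{r}q_F$ by repeated expansion. A sum becomes two parallel edges, and a concatenation becomes two consecutive edges. An edge labeled $e^*$ becomes two $\mathtt{tt}?$-edges through a fresh state, called a *hub*, that carries a loop labeled $e$. The result has at most $|r|+1$ states and $O(|r|)$ edges.

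The formula $\langle\mathfrak A,q\rangle\theta$ asserts that some run from $q$ reaches the final state at a position satisfying $\theta$. We call such a run a *witness*. A run *across* a factor of a trace starts at its first position and ends by consuming its last letter.

### 2.2 Robust and Prompt Semantics

Formulas of rLDL [15] use the modalities $\langle\cdot r\cdot\rangle$ and $[\cdot r\cdot]$ and may contain implications. They take values $V(w,\varphi)$ in $0000\prec0001\prec0011\prec0111\prec1111$. Propositions have value $0000$ or $1111$, and $\wedge$ and $\vee$ are minimum and maximum. Negation maps $1111$ to $0000$ and all other values to $1111$. An implication has value $1111$ if the value of its premise is at most that of its conclusion, and the value of its conclusion otherwise.

An *$i$-match* of $r$ is a match when tests are evaluated by their $i$-th bit. It is *good* if the $i$-th bit of $\varphi$ is $1$ there. The $i$-th bit of $\langle\cdot r\cdot\rangle\varphi$ is $1$ if some $i$-match is good. The $i$-th bit of $[\cdot r\cdot]\varphi$ is $\max\{b_1,\dots,b_i\}$. Here, $b_i=1$ if there is no $i$-match, and otherwise the table says how many $i$-matches have to be good for $b_i=1$.

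| number of $i$-matches | $b_1$ | $b_2$ | $b_3$ | $b_4$ |
|---|---|---|---|---|
| infinite | all | almost all | infinitely many | some |
| finite, non-zero | all | all | some | some |

Suppose that $r$ has infinitely many matches and that its tests take only the values $0000$ and $1111$. Then $[\cdot r\cdot]p$ has value at least $0111$ iff almost all matches satisfy $p$, and at least $0011$ iff infinitely many do.

An LDL formula $\psi$ *captures $\varphi$ at $\beta$* if it holds on exactly the traces with $V(w,\varphi)\succeq\beta$.

The prompt versions of both logics are evaluated with respect to a bound $k$. They have a prompt diamond, written $\langle r\rangle_{\mathbf p}$ or $\langle\cdot r\cdot\rangle_{\mathbf p}$, which only considers matches at distance at most $k$.

### 2.3 Automata over Groups

Both lower bounds use the fact that a small automaton knows little about the product of a long word of permutations.

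**Lemma 1.** *Let $G$ be a finite group. Let $\mathfrak B$ be a nondeterministic automaton over the alphabet $G$ whose strongly connected components have at most $s$ states. There is a word $z\in G^+$ with product $1$ and the following property. Whenever $q\xrightarrow{z}q'$, there is a subgroup $H$ of index at most $s$ such that every $g\in H$ is the product of a word $y$ that contains $z$ as a factor and satisfies $q\xrightarrow{y}q'$.*

*Proof.* Call a component *complete* if every word labels a path inside it. Choose a non-empty word $z_0$ with product $1$ that contains, for each incomplete component, a factor labeling no path inside that component. Let $z=z_0^{|Q|}$, where $Q$ is the state set.

A path labeled $z$ reads some copy of $z_0$ inside one component $C$, which must be complete. Let $q_0$ be the state at the start of this copy. The products of the loops at $q_0$ form a subgroup $H$.

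For $q_1\in C$, the products of the paths from $q_0$ to $q_1$ lie in one coset of $H$, since a fixed path leads back to $q_0$. Some word has all elements of $G$ as products of prefixes, and it labels a path in $C$. Preceding it by a path from $q_0$ shows that $|C|$ cosets cover $G$.

Finally, by completeness, some loop at $q_0$ contains $z$, and a power of it has product $1$. Insert this power and a loop with product $g$ into the given path at $q_0$. ∎

We also need the following case of [4, Theorem 5.2A]. The exceptions listed there do not occur in this range.

**Fact 1.** *Let $m\ge10$ and $1\le t\le m/4$. If $H\le\mathrm{Alt}(m)$ has index less than $\binom mt$, then there is a set $\Delta$ of fewer than $t$ points such that $H$ contains all even permutations fixing $\Delta$ pointwise.*

## 3 Lower Bounds for Robust Linear Dynamic Logic

Over the propositions $d_-,d_0,d_+,p$, consider the guard
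$$r_N=\mathtt{tt};(\mathtt{tt};\mathtt{tt})^*+\big(d_-;\mathtt{tt}^{2N-3}+d_0;\mathtt{tt}^{2N-1}+d_+;\mathtt{tt}^{2N+1}\big)^*.$$
It is test-free, has length $O(N)$ and star height one, and matches every odd position.

**Theorem 1.** *Let $n\ge10$ and $\beta\in\{0111,0011\}$, and let the LDL formula $\psi$ capture $[\cdot r_{2n}\cdot]p$ at $\beta$.*

1. *We have $|\psi|\ge n(n-2)/4$.*
2. *If $\psi$ has modal depth at most $d$, where $d\ge1$, then it has a guard of length at least $\binom{n}{\lfloor n/(4d)\rfloor}-1$.*

The second bound is $2^{\Omega(n)}$ for fixed $d$. It also shows that polynomial size requires modal depth $\Omega(n)$. In particular, the splitting problem has a negative answer.

**Corollary 1.** *If a Boolean combination of formulas $\langle r'\rangle[r'']p$, with tests of bounded modal depth, captures $[\cdot r_{2n}\cdot]p$ at $0111$, then one of its guards has length $2^{\Omega(n)}$.*

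To prove the theorem, we let traces describe programs that move values between registers. We then disable the modalities of $\psi$ from the inside out. A short guard can be disabled for free, while a longer one costs a few registers.

### 3.1 Register Programs

Let $m\ge5$ and $\Gamma_m=\mathrm{Alt}(m)\cup\{\mathsf c\}$. These letters are instructions for $m$ registers, which initially hold the values $1,\dots,m$. A permutation $g$ moves the content of each register $x$ to register $xg$. The letter $\mathsf c$ overwrites register $2$ with the content of register $1$. A *program* is an infinite word over $\Gamma_m$ with infinitely many $\mathsf c$. It is *live* if the value $1$ is always held by some register.

A *simulation* is a non-erasing morphism $f\colon\Gamma_{m'}^*\to\Gamma_m^*$ that maps live programs to live programs and non-live programs to non-live programs.

A *monitor* is a nondeterministic automaton over $\Gamma_m$ with a sink $\top$ that loops on every letter. Let $X(w)$ be the set of states from which some prefix of $w$ can lead to $\top$. A simulation $f$ *blinds* the monitor if $X(f(w))$ is the same for all programs $w$.

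**Lemma 2.** *A monitor over $\Gamma_m$ with $s<m$ states is blinded by a simulation with $m'=m$.*

*Proof.* Let $R_y$ be the transition relation of a word $y$. The pairs $(R_y,\text{product of }y)$ for $y\in\mathrm{Alt}(m)^+$ form a finite semigroup $M$. Take an idempotent $e=(\varepsilon,1)$ in its minimal ideal. Then $eMe$ is a group. Its second projection is $\mathrm{Alt}(m)$, and its first projection is a group $K$ of relations with identity $\varepsilon$.

We recall why $|K|\le s!$. The group $K$ acts faithfully, by union-preserving bijections, on the images of sets of states under $\varepsilon$. Hence it faithfully permutes the join-irreducible images. Each of these is the image of a single state, so there are at most $s$ of them.

As $s!<m!/2$, the first projection is not injective on $eMe$. So the normal subgroup $\{g\mid(\varepsilon,g)\in eMe\}$ of the simple group $\mathrm{Alt}(m)$ is non-trivial, and therefore the whole group. Thus every $g$ is the product of a non-empty word $y_g$ with relation $\varepsilon$.

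Define $f(g)=y_g$ and $f(\mathsf c)=y_1\mathsf c$, which is a simulation. For every program $w$, the prefix of $f(w)$ ending with the $i$-th $\mathsf c$ has relation $(\varepsilon R_{\mathsf c})^i$. These relations determine $X(f(w))$, since $\top$ is a sink. ∎

**Lemma 3.** *Let $m\ge10$ and $1\le t\le m/4$. A monitor over $\Gamma_m$ whose strongly connected components have fewer than $\binom mt$ states is blinded by a simulation with $m'=m-2t$.*

*Proof.* Let $z$ be given by Lemma 1 for the restriction of the monitor to $\mathrm{Alt}(m)$. A word $y_1\mathsf c\cdots y_\ell\mathsf c\,y_{\ell+1}$ with $y_i\in\mathrm{Alt}(m)^*$ is *padded* if each of $y_1,\dots,y_\ell$ contains $z$. Padded words are closed under concatenation. Any register can be copied to any other by a padded word $gz\mathsf cg^{-1}$.

Call the last $2t$ registers *spare*. Let $v_0$ be a padded word that, for $j=1,\dots,m'$ in turn, copies register $j$ to all spare registers.

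**Claim.** *If $v$ is padded, starts with $v_0$, and $q\xrightarrow{v}q'$, then $q\xrightarrow{v'}q'$ for some padded word $v'$ that loses none of the values $1,\dots,m'$.*

Think of the contents as lying in $m$ *slots* that are carried along by the permutation letters of $v$. Then $v$ is a sequence of $\ell$ assignments between slots. Let $\tau_i$ be the slot overwritten by the $i$-th assignment.

Fix a path for $v$, and a factor $z$ in each of $y_1,\dots,y_\ell$. By Lemma 1 and Fact 1, there are sets $\Delta_i$ of fewer than $t$ slots with the following property. By replacing the $i$-th chosen factor, we can apply any even permutation to the contents of the slots outside $\Delta_i$, just before the $i$-th assignment. The word remains padded and still leads from $q$ to $q'$. Put $\Delta_{\ell+1}=\emptyset$.

We choose these permutations in order. A value $j\le m'$ is *safe at $i$* if, after $i-1$ assignments, some slot outside $\Delta_i$ holds it. At step $i\le\ell$, we move one such copy of each safe value to a slot outside $\Delta_i\cup\Delta_{i+1}\cup\{\tau_i\}$. There are at least $m-(2t-1)>m'$ such slots. The permutation can be made even because $m-|\Delta_i|\ge m'+2$. So a value that is safe at $i$ is safe at $i+1$, and hence survives to the end.

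A value that is never safe is never moved by our permutations. It therefore always occupies the same slots as in the execution of $v$. But during $v_0$ it occupies $2t+1$ slots at some point, and is then safe. Hence every value $j\le m'$ becomes safe, which proves the claim.

Call a word *conservative* if it is padded and leaves each register $j\le m'$ with its initial content. The empty word is an example. Choose a conservative word $u$ with $|X(u)|$ maximal, and define
$$f(a)=u\,v_0\,z\,a\qquad(a\in\Gamma_{m'}\subseteq\Gamma_m).$$
This word acts like $a$ on the first $m'$ registers. A value that is absent from these registers before $f(a)$ is absent from all registers after $uv_0$. Hence $f$ is a simulation.

Clearly, $X(u)\subseteq X(f(w))$. Conversely, let $q\in X(f(w))$. Then $q\xrightarrow{u}q_1\xrightarrow{v}\top$ for a padded word $v$ starting with $v_0$. Take $v'$ from the claim, and append an even permutation $g$ that returns the $m'$ values to their registers. This is possible since $m-m'\ge2$. Then $uv'g$ is conservative and $X(uv'g)\supseteq X(u)\cup\{q\}$. By maximality, $q\in X(u)$. ∎

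### 3.2 Proof of Theorem 1

If $\beta=0111$, we replace $\psi$ by $\neg\psi$, which has the same guards and depth. An *$m$-encoding* is a non-erasing morphism $E$ from $\Gamma_m^*$ to finite traces such that, for all programs $w$, we have $E(w)\models\psi$ iff $w$ is live.

First, there is an $N$-encoding for $N=2n$. A *row* consists of $N$ cells of two letters each. We let $p$ hold exactly at the even positions if $\beta=0011$, and exactly at the odd positions otherwise. The propositions $d_-,d_0,d_+$ on the first letter of cell $x$ allow the second summand of $r_N$ to jump to cell $x-1$, $x$, or $x+1$ of the next row, respectively.

A row swaps the registers $x$ and $x+1$ if cell $x$ carries $d_+$ and cell $x+1$ carries $d_-$. It implements $\mathsf c$ if cell $1$ carries $d_0$ and $d_+$, while cell $2$ carries none of the three. In both cases, the other cells carry $d_0$. We encode each permutation by a non-empty sequence of swaps. The second summand then matches exactly the cells holding the value $1$. So it has infinitely many matches iff the program is live, as required.

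An encoding $E$ *settles* a formula if, for each letter $a$, its truth values at the positions of $E(a)$ in $E(aw)$ do not depend on the program $w$. Propositions are always settled, and settled formulas are closed under Boolean operations. However, no encoding settles $\psi$, since both live and non-live programs can start with the identity letter.

Now consider an $m$-encoding $E$ and some diamonds whose tests and arguments are settled. Form a monitor from the disjoint union of their state sets and a sink $\top$. It has $q\xrightarrow{a}q'$ if there is a run from $q$ to $q'$ across $E(a)$. It has $q\xrightarrow{a}\top$ if a witness from $q$ ends at a position of $E(a)$. Both conditions depend only on $a$. For a state $q$ of $\langle\mathfrak A\rangle\theta$, we have $q\in X(w)$ iff $E(w)\models\langle\mathfrak A,q\rangle\theta$.

If $f$ blinds this monitor, then $E\circ f$ is an $m'$-encoding that settles everything $E$ settles. It also settles the chosen diamonds. Indeed, a witness starting inside $E(f(a))$ either ends there or leaves this factor in some state $q$. In the second case, its completion only depends on whether $q\in X(f(w))$.

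For Item 1, suppose the guards have total length less than $n(n-2)/4$. We settle the diamonds one at a time, innermost first. If the guard has length at most $n-3$, the monitor has fewer than $n$ states, and we apply Lemma 2. There are fewer than $n/4$ other diamonds. Their monitors have fewer than $\binom n2$ states, so Lemma 3 with $t=2$ applies and costs four registers each. Throughout, $m>n$, which justifies all these applications. In the end $\psi$ is settled, a contradiction.

For Item 2, let $t=\lfloor n/(4d)\rfloor$, where we may assume $t\ge1$. Suppose all guards satisfy $|r|+1<\binom nt$. One application of Lemma 3 then settles all diamonds of the same depth, since the lemma only restricts the individual components. The $d$ rounds cost $2td\le n/2$ registers, so again $m>n$ throughout and $\psi$ is settled. ∎

## 4 A Nearly Optimal Translation

Next, we show that the exponent in Item 1 of Theorem 1 cannot be raised.

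**Theorem 2.** *Let $\varphi$ be an rLDL formula of size $n\ge2$ whose guards have star height at most $h$. For every $\beta$, one can construct an LDL formula of size $O(n^2\cdot\min\{h+1,\log^3n\})$ that captures $\varphi$ at $\beta$.*

Fix an LDL guard $r$ of length $\ell$ and star height at most $h$, and let $\lambda=\min\{h+1,\log^3(\ell+1)\}$. The *cost* of a construction is the size it adds to the formulas it is given, which include the tests of $r$.

**Lemma 4.** *Given a target formula $\tau_q$ for every state $q$ of $\mathfrak A_r$, one can construct, at total cost $O(\ell\lambda)$, formulas $\mathrm{Reach}_q(\tau)$ stating that some run from $q$ reaches a state $q'$ at a position satisfying $\tau_{q'}$.*

*Proof.* We proceed in three steps.

*Lines.* Consider states $1,\dots,k$ with guards $a_i$ from $i$ to $i+1$, $b_i$ from $i+1$ to $i$, and $c_i$ from $i$ to itself, of total length $W$. For an interval $I=[i,j]$, we construct guards $P^I_{x,y}$ for the paths from $x$ to $y$ inside $I$. For $v\in I$, let $I_1=[i,v-1]$ and $I_2=[v+1,j]$. Parts referring to empty intervals or missing states are dropped. The recursion
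$$P^I_{v,v}=\big(c_v+b_{v-1};P^{I_1}_{v-1,v-1};a_{v-1}+a_v;P^{I_2}_{v+1,v+1};b_v\big)^*$$
uses each guard inside $I$ once.

Now let $v$ be the midpoint of $I$. Cutting paths at their first and last visit to $v$ gives
$$P^I_{i,j}=P^{I_1}_{i,v-1};a_{v-1};P^I_{v,v};a_v;P^{I_2}_{v+1,j}.$$
The first three factors form $P^I_{i,v}$ and the last three form $P^I_{v,j}$. The opposite direction is symmetric. These expressions use each guard inside $I$ only $O(\log(k+1))$ times.

For the intervals obtained by repeatedly removing midpoints, we define formulas $Y^I_x$ stating that a target is reachable from $x$ inside $I$:
$$Y^I_v=\langle P^I_{v,v}\rangle\big(\tau_v\vee\langle b_{v-1}\rangle Y^{I_1}_{v-1}\vee\langle a_v\rangle Y^{I_2}_{v+1}\big),\qquad Y^I_i=Y^{I_1}_i\vee\langle P^I_{i,v}\rangle Y^I_v,$$
and symmetrically for $Y^I_j$. Finally, let
$$\mathrm{Reach}_v=Y^I_v\vee\langle P^I_{v,i};b_{i-1}\rangle\mathrm{Reach}_{i-1}\vee\langle P^I_{v,j};a_j\rangle\mathrm{Reach}_{j+1}.$$
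This is well-founded, since $i-1$ and $j+1$ are midpoints of enclosing intervals. The total cost is $O(W\log^2(k+1))$.

*Skeletons.* Take a guard $e$ and *freeze* some disjoint subexpressions, that is, keep them as edge labels. Suppose that the $k$ remaining stars lie on one branch of the syntax tree. Every cycle of the resulting automaton visits one of its $k$ hubs.

For $i<k$, the body of the $i$-th star is a context, built with $+$ and $;$, around the next star. Let $a_i$ and $b_i$ be the concatenations of the factors to the left and right of the hole. Let $c_i$ be the context filled with $\mathtt{ff}$, and let $c_k$ be the innermost body. These guards describe all paths between consecutive hub visits, and they form a line of total length $O(|e|)$.

We first express, along a topological order, that a target is reachable without entering a hub. With these formulas as targets, we solve the line. We then treat the other states along the topological order again. The cost is $O(|e|\log^2(k+2))$.

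*General guards.* Designate $r$ and some occurrences of subexpressions as *pieces*. The skeleton of a piece freezes the maximal pieces properly inside it, and has separate source and sink states. We consider two choices.

- All starred subexpressions are pieces. Then each skeleton has at most one star, and the pieces have total length at most $(h+1)\ell$.
- One shortest operand of each binary operator is a piece. Then the stars of each skeleton lie on one branch, and the pieces have total length $O(\ell\log(\ell+1))$.

We solve each skeleton twice. Bottom-up, we obtain a formula $Y_e$ stating that a target at an inner state of the piece $e$ is reachable from its source. For this, each frozen piece $e'$ contributes the additional target $Y_{e'}$ at its own source.

Top-down, we also place at the sink of $e$ the formula $\mathrm{Reach}$ of that state, which is known from an enclosing skeleton. For $e=r$, we use $\tau_{q_I}$ and $\tau_{q_F}$ at the two ends. This yields $\mathrm{Reach}_q$ for all $q$, and the better choice of pieces costs $O(\ell\lambda)$. ∎

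Let $\mathrm{Reach}^+_q(\tau)$ additionally require the run to consume a letter. It is obtained by applying Lemma 4 again, where the target at $q$ is the disjunction of $\langle\phi\rangle\mathrm{Reach}_{q'}(\tau)$ over the propositional edges $q\xrightarrow{\phi}q'$.

**Lemma 5.** *Given an LDL formula $\theta$, one can construct at cost $O(\ell^2\lambda)$ a formula $\mathrm{Inf}(r,\theta)$ stating that infinitely many matches of $r$ satisfy $\theta$.*

*Proof.* Let $\mathfrak A_r$ have $s$ states. Call a pair $(q,j)$ of a state and a position *fertile* if runs from it reach $q_F$ at infinitely many positions satisfying $\theta$. By the pigeonhole principle, a fertile pair reaches a fertile pair at every later position.

We maintain candidates $C^i_q$ for fertility and marked positions $M^i$. Let $C^0_q$ express $\langle\mathfrak A_r,q\rangle\theta$ by Lemma 4, and let $M^0=\mathtt{tt}$. For $0\le i\le s$, put
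$$C^{i+1}_q=C^i_q\wedge\mathrm{Reach}^+_q\big((M^i\wedge C^i_{q'})_{q'}\big),\qquad M^{i+1}=M^i\wedge\bigvee_q\big(C^i_q\wedge\neg C^{i+1}_q\big).$$
Define $\mathrm{Inf}(r,\theta)=\mathrm{Reach}_{q_I}(\tau)$, where
$$\tau_q=\bigvee_{i=0}^{s}\big(M^i\wedge C^i_q\wedge[\mathtt{tt}^*]\neg M^{i+1}\big).$$
This takes $O(s)$ applications of Lemma 4.

Suppose the $i$-th disjunct of $\tau_q$ holds at $j$. As $M^{i+1}$ fails at $j$, the formula $C^{i+1}_q$ holds there. So $(q,j)$ reaches a later pair that again satisfies its $i$-th disjunct. Iterating yields reachable pairs at unbounded positions, all of which satisfy $C^0$. Hence $(q,j)$ is fertile, and so is every pair reaching it.

Conversely, let $(q_I,0)$ be fertile. A position stays marked only by losing a candidate, so $M^{s+1}$ holds nowhere. Let $i\le s$ be maximal such that $M^i$ holds infinitely often. Then $M^0,\dots,M^i$ all hold infinitely often, and by induction every fertile pair satisfies $C^0,\dots,C^i$. Choose a position satisfying $M^i$ after all positions satisfying $M^{i+1}$. A fertile pair at this position is reachable from $(q_I,0)$, and it satisfies its target. ∎

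*Proof of Theorem 2.* For each subformula $\chi$ and each $i\in[4]$, we define an LDL formula $\chi_i$ for its $i$-th bit. Let $r^{(i)}$ arise from $r$ by replacing each test $\theta?$ by $\theta_i?$. Propositions are kept, and $\wedge$ and $\vee$ are translated bitwise. Furthermore,
$$(\neg\chi)_i=\neg\chi_1,\qquad(\chi\to\chi')_i=\chi'_i\vee\bigwedge_{j}(\neg\chi_j\vee\chi'_j),\qquad(\langle\cdot r\cdot\rangle\chi)_i=\langle r^{(i)}\rangle\chi_i.$$
Finally, $([\cdot r\cdot]\chi)_i=B_1\vee\dots\vee B_i$, where
$$\begin{aligned}
B_1&=[r^{(1)}]\chi_1,\\
B_2&=[r^{(2)}]\chi_2\vee\big(\mathrm{Inf}(r^{(2)},\mathtt{tt})\wedge\neg\mathrm{Inf}(r^{(2)},\neg\chi_2)\big),\\
B_3&=[r^{(3)}]\mathtt{ff}\vee\mathrm{Inf}(r^{(3)},\chi_3)\vee\big(\neg\mathrm{Inf}(r^{(3)},\mathtt{tt})\wedge\langle r^{(3)}\rangle\chi_3\big),\\
B_4&=[r^{(4)}]\mathtt{ff}\vee\langle r^{(4)}\rangle\chi_4.
\end{aligned}$$
These formulas transcribe the table in Section 2.2. Each threshold $\beta\ne0000$ is one bit, and $0000$ is captured by $\mathtt{tt}$. The size bound follows from Lemma 5, since the guard lengths sum to at most $n$. ∎

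## 5 Robust and Prompt Linear Dynamic Logic

The translation above also works in the presence of prompt diamonds, but it places subformulas under negations. The alternating-color technique for Prompt-LDL cannot tolerate this, since it replaces prompt diamonds by one-sided approximations.

Call an occurrence of a subformula *positive* if it lies under an even number of negations after boxes are expanded, and *negative* otherwise. Thus, being a test of a box counts as one negation. A Prompt-LDL formula is *positive* if all its prompt diamonds occur positively.

We allow translations to change the bound, as in the elimination of parameterized boxes in [6]. A formula $\psi$ *approximates $\varphi$ at $\beta$* if for every $k$ there is a $k'$ such that, for all traces $w$,
$$V(w,k,\varphi)\succeq\beta\ \Rightarrow\ (w,k')\models\psi\qquad\text{and}\qquad(w,k)\models\psi\ \Rightarrow\ V(w,k',\varphi)\succeq\beta.$$
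Exact equivalence is the case $k'=k$.

The guard $\nu=\mathtt{tt};(\neg p)^*;p?$ moves to the next $p$, and $\vartheta=\langle\cdot\,\mathtt{tt};\mathtt{tt}^*\cdot\rangle_{\mathbf p}\,p$ states that the next $p$ is at most $k$ steps away. Let $\varphi_N=[\cdot s_N\cdot]p$, where
$$s_N=\mathtt{tt};(\mathtt{tt};\mathtt{tt})^*+\big(d_-?;\nu^{N-1}+\vartheta?;\nu^{N}+d_+?;\nu^{N+1}\big)^*.$$
This formula has size $O(N)$. Its value is at least $0011$ iff infinitely many matches satisfy $p$, and this condition is monotone in $k$.

**Theorem 3.** *Let $n\ge2$ be even. Every positive Prompt-LDL formula that approximates $\varphi_{2n}$ at $0011$ has a guard of length at least $\binom n{n/2}-1$.*

The theorem is not vacuous, as an equivalent positive formula exists. A diamond over the subset automaton of $\mathfrak A_{s_N}$ can guess supersets of the reachable states and verify that the edges leaving them are disabled. It stops when no current state $q$ satisfies $\langle\mathfrak A_{s_N},q\rangle p$. This expresses that only finitely many matches satisfy $p$, and it uses $\vartheta$ only negatively. Its negation is the desired formula.

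### 5.1 Positive Formulas for Infinite Paths

Let $\Sigma_n$ be the set of binary relations on $[n]$. A word $w\in\Sigma_n^\omega$ is *live* if there are nodes $1=x_0,x_1,\dots$ with $(x_i,x_{i+1})\in w(i)$ for all $i$.

Fix a proposition $o$. A morphism $E$ from $\Sigma_n^*$ to finite traces is *monotone* if it has two properties. First, the words $E(b)$ are non-empty, have the same length, and differ only in $o$. Second, if $b\subseteq b'$, then $o$ holds in $E(b')$ wherever it holds in $E(b)$.

**Lemma 6.** *Let $n$ be even and $E$ be monotone. Let $\psi$ be an LDL formula with automata as guards in which $o$ occurs only positively, and not in propositional edge labels. If $E(w)\models\psi$ exactly for the live words $w$, then some negatively occurring diamond of $\psi$ has at least $\binom n{n/2}$ states.*

*Proof.* Suppose otherwise. Let $\Phi$ consist of all occurrences of subformulas of $\psi$, together with the variants $\langle\mathfrak A,q\rangle\theta$ of each diamond, which inherit its sign. A subset of $\Phi$ is *closed* if it is closed under subformulas and variants.

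Let $T(w)\subseteq\Phi$ be the set of formulas true on $E(w)$. Write $T\sqsubseteq T'$ if the positive members of $T$ belong to $T'$ and the negative members of $T'$ belong to $T$. Comparing words letter by letter, structural induction gives the following.

- **(M1)** If $w\subseteq w'$, then $T(w)\sqsubseteq T(w')$.
- **(M2)** Let $v\subseteq v'$ be finite, and let $T(w)\sqsubseteq T(w')$ hold on a closed set $\Phi'$. Then, at every position of $E(v)$, the formulas true in $E(vw)$ and in $E(v'w')$ are related by $\sqsubseteq$ on $\Phi'$.

For (M2), cut each witness where it leaves the finite prefix. In particular, the truth values along $E(v)$ in $E(vw)$ depend only on $v$ and $T(w)$. From now on, we omit $E$ when speaking of positions and runs.

*Step 1: words consisting of one path.* Let $G=\mathrm{Sym}(n)\subseteq\Sigma_n$. For a word $v$ over $G$, let $v|_x$ be the word of singleton relations that retains only the path starting at $x$. Call $w\in G^\omega$ *rich* if it contains every finite word as a factor.

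For $\chi\in\Phi$ and $x\in[n]$, the set $\{w\in G^\omega\mid\chi\in T(w|_x)\}$ is $\omega$-regular, so it has a deterministic Muller automaton [14]. Let $u_0$ lead into a bottom component of the product of all these automata. If $w$ is rich, the run on $u_0w$ visits exactly the states of that component infinitely often. Hence
$$T_x=T((u_0w)|_x)$$
does not depend on the rich word $w$.

Fix a rich word $w^*$. For each $x$ and each diamond in $T_x$, fix a witness on $(u_0w^*)|_x$. Choose a prefix $u_1u_0$ of $w^*$ such that all these witnesses end inside the respective word $(u_0u_1)|_x$. Let $u=u_0u_1u_0g$, where $g\in G$ makes the product $1$.

Define the *blocks* $\alpha_{xy}=u|_x\,\{(x,y)\}$. For any sequence of nodes $\gamma=x_0\cdots x_\ell$ with $\ell\ge0$, let
$$W_\gamma=\alpha_{x_0x_1}\cdots\alpha_{x_{\ell-1}x_\ell}\,(uw^*)|_{x_\ell}.$$
This word equals $(uw)|_{x_0}$ for some rich $w$. We obtain two properties.

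- **(P1)** $T(W_\gamma)=T_{x_0}$.
- **(P2)** Every diamond in $T_{x_0}$ has a witness on $W_\gamma$ that ends inside $u|_{x_0}$.

To see (P2), compare $W_\gamma$ with $(u_0w^*)|_{x_0}$. In both words, the prefix $(u_0u_1)|_{x_0}$ is followed by a word with the same set $T_y$. So the fixed witnesses remain valid.

By (P1), the truth values along a block $\alpha_{xy}$ are the same wherever it occurs in a word $W_\gamma$. Define an automaton over $G$ on the disjoint union of the state sets of the negative diamonds of $\psi$. It has $q\xrightarrow{g}q'$ if, for every $(x,y)\in g$, there is a run from $q$ to $q'$ across $\alpha_{xy}$. Its components have fewer than $\binom n{n/2}$ states. Let $z$ be given by Lemma 1.

*Step 2: words that die late.* Let $S=[n/2]$, and define
$$\mu=(S\times S)\cup\{(x,x)\mid x\notin S\},\qquad\kappa=\{(x,x)\mid x\notin S\}.$$
Let $f$ be the morphism with $f(b)=ub$, and put
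$$D_K=f\big((\mu z)^K\kappa\big)\,([n]\times[n])^\omega.$$
This word is not live: as $u$ and $z$ have product $1$, every path from node $1$ is in $S$ when it meets $\kappa$.

A *tail of order $K$* is a word $f(v)D_K$ with $v\in G^*$. We claim that $T_x\sqsubseteq T(D)$ for all nodes $x$ and all tails $D$ of sufficiently large order. This finishes the proof. Indeed, $W_1$ is live, so $\psi\in T_1$, and hence $\psi\in T(D_K)$ for large $K$, a contradiction.

*Step 3: proof of the claim.* We prove the claim on growing closed sets, starting from the empty set. Suppose it holds on $\Phi'$ for all orders at least $K'$. We add a formula whose proper subformulas are in $\Phi'$, together with its variants if it is a diamond. Boolean connectives are immediate. Propositions are covered by the monotonicity of $E$, since every tail starts with $u\supseteq u|_x$.

For a diamond $\chi=\langle\mathfrak A,q\rangle\theta$, consider a tail $D=f(v\mu z)D_K$ of order $K+1$, where $K\ge K'$. Every factor $f(b)$ corresponding to a letter $b$ of $v\mu z$ is followed by a tail of order at least $K'$. So (M2) yields:

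**(∗)** For each such factor and each $(x,y)\in b$, the truth values along $\alpha_{xy}$ are below those along $f(b)$, with respect to $\sqsubseteq$ on $\Phi'$.

Let $\chi$ be positive and in $T_x$. The node $x$ has a successor $y$ under the first letter of $v\mu z$. By (P2), $\chi$ has a witness inside $\alpha_{xy}$. By (∗), this is also a witness on $D$.

Now let $\chi$ be negative, with a witness on $D$. We have to show $\chi\in T_x$ for every $x$. If the witness ends inside $f(v\mu z)$, take any path $\gamma$ from $x$ through $v\mu z$. By (∗), the same run is a witness on $W_\gamma$, and (P1) gives $\chi\in T_x$.

Otherwise, the witness crosses the displayed factor $f(z)$, say from $q_1$ to $q_2$. By (∗), we have $q_1\xrightarrow{z}q_2$. Let $x'$ be the image of $x$ under $v$. We choose an edge $(x',x'')\in\mu$ and a word $z'$ with $q_1\xrightarrow{z'}q_2$ that maps $x''$ to a node $y\notin S$.

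- If $x'\notin S$, take $x''=x'$ and $z'=z$.
- If $x'\in S$, consider the subgroup $H$ from Lemma 1. Its index is less than $\binom n{n/2}$, so it is not contained in the setwise stabilizer of $S$. Thus some element of $H$ moves some $x''\in S$ out of $S$, and Lemma 1 provides $z'$.

Let $\gamma$ follow $v$ from $x$ to $x'$, then the edge $(x',x'')$, and then $z'$ to $y$. On $W_\gamma$, the automaton $\mathfrak A$ can go from $q$ to $q_1$ by (∗). By the choice of $z'$, it can then go on to arrive in $q_2$ at the start of the suffix $W_y$.

Since $y\notin S$, there is a path $\gamma'$ from $y$ through $(\mu z)^K\kappa$, and $W_{\gamma'}\subseteq D_K$. By (M1) and (P1), $T_y\sqsubseteq T(D_K)$ holds on all of $\Phi$. The negative formula $\langle\mathfrak A,q_2\rangle\theta$ belongs to $T(D_K)$, and hence to $T_y=T(W_y)$. So our run extends to a witness on $W_\gamma$, and $\chi\in T_x$. ∎

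### 5.2 Proof of Theorem 3

Let $N=2n$, and let the positive formula $\psi$ approximate $\varphi_N$ at $0011$.

*Removing the bound.* Take a fresh proposition $o$, and call a position *blocked* if $o$ fails there. Obtain $\psi'$ from $\psi$ by replacing each prompt diamond by an ordinary diamond whose runs consume at most one blocked position. This is implemented by two copies of its automaton. Every letter is preceded by the test $o?$, except for a letter on which the run changes to the second copy.

Then $o$ occurs only positively in $\psi'$, and the negative diamonds keep their state sets. As $\psi$ is positive, structural induction gives the two implications of the alternating-color technique.

- **(A1)** If blocked positions are at least $k$ apart, then $(w,k)\models\psi$ implies $w\models\psi'$.
- **(A2)** If any $k$ consecutive positions include a blocked one, then $w\models\psi'$ implies $(w,2k)\models\psi$.

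Write $\circ$ for the letter $\{o\}$ and $\bullet$ for the letter $\emptyset$. Since $\psi'$ defines an $\omega$-regular language, there is an even $\ell\ge2$ such that $\circ^\ell$ is idempotent in the transition monoid of a Büchi automaton for it, with visits to accepting states recorded. So the truth of $\psi'$ is preserved when any disjoint factors $\circ^{i\ell}$ are replaced by factors $\circ^{j\ell}$, with $i,j\ge1$.

Put $k_0=2+2\ell$ and $k_1=4Nk_0$. Let $k_0'$ and $k_1'$ be the corresponding bounds from the approximation, and choose $M\ge1$ with $2\ell M\ge k_1'$.

*The encoding.* A cell is either *open* or *closed*, and has the form
$$A\,{\circ}\,({\circ}^{2\ell})^M\qquad\text{or}\qquad A\,{\circ}\,({\circ}^{2\ell-1}{\bullet})^M,$$
respectively. The letter $A$ contains $p$ and $o$, and possibly $d_-$ or $d_+$. A row consists of $N$ cells. Cell $j$ has an edge to cell $j\pm1$ of the next row if it carries $d_\pm$, and to cell $j$ of the next row if it is open.

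For $b\in\Sigma_n$, the word $E(b)$ starts with a row without $d_\pm$ in which exactly the first $n$ cells are open. Regard the first $n$ columns as input wires and the others as output wires. A fixed sequence of $n^2$ further rows moves every input wire across every output wire, by one adjacent swap per row. The output wires then occupy the first $n$ columns, in order.

When input $x$ in column $j$ crosses output $y$ in column $j+1$, cell $j$ carries $d_+$ and is open iff $(x,y)\in b$. Cell $j+1$ carries $d_-$ and is closed, and all other cells are open. Thus a path can change from input $x$ to output $y$ iff $(x,y)\in b$. Paths that stay on input wires end in the first row of the next letter.

So $E$ is monotone, and the first cell of $E(w)$ starts an infinite path iff $w$ is live. Moreover, every row contains a closed cell. It remains to show that $E(w)\models\psi'$ iff $w$ is live. All cells below have even length, so the matches of the first summand of $s_N$ never satisfy $p$.

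Let $w$ be live. Shorten all open cells of $E(w)$ to length $k_0$, and lengthen the closed cells until blocked positions are at least $k_0'$ apart. With bound $k_0$, the test $\vartheta$ holds at the start of every open cell, so $\varphi_N$ has value at least $0011$. Hence $\psi$ holds with bound $k_0'$, and $\psi'$ holds by (A1). By the choice of $\ell$, we get $E(w)\models\psi'$.

Conversely, let $E(w)\models\psi'$. Shorten all open cells to length $k_0$, which preserves $\psi'$. As every row has a closed cell, any $2Nk_0$ consecutive positions now include a blocked one. By (A2), $\psi$ holds with bound $k_1$. So $\varphi_N$ has value at least $0011$ with bound $k_1'$. Closed cells are longer than $k_1'$, so $\vartheta$ fails at their starts. Hence infinitely many cells are reachable along edges, and $w$ is live by König's lemma.

By Lemma 6, some guard $r$ of $\psi$ satisfies $|r|+1\ge\binom n{n/2}$. ∎

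## 6 Conclusion

The linear reductions for robust LTL and robust Prompt-LTL do not extend to regular guards. Translating rLDL into LDL has quadratic cost, exactly so for bounded star height and up to a polylogarithmic factor in general. Polynomial size can require linear modal depth, so splitting guards cannot achieve it. With a prompt test in a robust box, every reduction to positive Prompt-LDL is at least exponential in the worst case. This last result limits reductions only, and is not a lower bound on the complexity of model checking or synthesis.

Three questions remain. We do not know whether the factor $\log^3n$ in Theorem 2 can be removed. Our translation relies on shared subformulas, and we have not determined the cost when formulas are written as trees. Finally, Theorem 3 needs a prompt test in the guard. It leaves open whether the test-free fragment of robust Prompt-LDL studied in [15] has a polynomial positive translation.

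## References

[1] T. Anevlavis, M. Philippe, D. Neider, P. Tabuada. Being correct is not enough: Efficient verification using robust linear temporal logic. *ACM Trans. Comput. Log.* 23(2), 2022.

[2] M. Benerecetti, D. Della Monica, A. Matteo, et al. PDL strikes back: Expressiveness and definability on words-on-trees languages. arXiv:2612.44710.

[3] A. Dawar, G. Wilsenach. Symmetric arithmetic circuits. *ICALP* 2020.

[4] J. D. Dixon, B. Mortimer. *Permutation Groups*. Springer, 1996.

[5] L. Dvorkin. Monotonicity versus positivity in modal logics. arXiv:2602.02837.

[6] P. Faymonville, M. Zimmermann. Parametric Linear Dynamic Logic. *Inf. Comput.* 253, 2017.

[7] M. Grigni, M. Sipser. Monotone complexity. In *Boolean Function Complexity*, Cambridge University Press, 1992.

[8] D. Harel, R. Sherman. Looping vs. repeating in dynamic logic. *Information and Control* 55, 1982.

[9] M. Karchmer, A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM J. Discrete Math.* 3(2), 1990.

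[10] D. Kuperberg. Positive first-order logic on words. *LICS* 2021.

[11] O. Kupferman, N. Piterman, M. Y. Vardi. From liveness to promptness. *Formal Methods in System Design* 34(2), 2009.

[12] O. Kupferman, M. Y. Vardi. Weak alternating automata are not that weak. *ACM Trans. Comput. Log.* 2(3), 2001.

[13] J. C. McCabe-Dansted, T. French, M. Reynolds, S. Pinchinat. Specifying robustness. arXiv:1309.4416.

[14] R. McNaughton. Testing and generating infinite sequences by a finite automaton. *Information and Control* 9(5), 1966.

[15] D. Neider, A. Weinert, M. Zimmermann. Robust, expressive, and quantitative linear temporal logics: Pick any two for free. *GandALF* 2019, arXiv:1909.08538. Full version: arXiv:1808.09028.

[16] OpenAI. An exponential state lower bound for two-way nondeterministic complementation. Preprint, github.com/openai/math, 2026.

[17] W. J. Sakoda, M. Sipser. Nondeterminism and the size of two way finite automata. *STOC* 1978.

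[18] P. Tabuada, D. Neider. Robust Linear Temporal Logic. *CSL* 2016.

[19] M. Y. Vardi. The rise and fall of LTL. *GandALF* 2011.

[20] M. Y. Vardi, P. Wolper. Reasoning about infinite computations. *Inf. Comput.* 115(1), 1994.
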